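# On the Functionals Whose Local Minima are Global, with and without Integral Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functionals $u\mapsto J(f(\cdot,u(\cdot)))$ on decomposable sets over a σ-finite non-atomic measure space. Here $f$ takes values in a partially ordered space, and $J$ is strictly increasing and continuous along unordered pairs of functions. We characterize the $J$ for which local minima of finite value are always global, and those for which this remains true under finitely many convex integral constraints compatible with the order. The second property already follows from its special case of one inequality constraint. For the usual order of $\overline{\mathbb R}$, the continuity assumption and the first criterion are void, and Bonanno's theorem results. For the trivial order, monotonicity and compatibility are void, and both characterizations apply to every continuous functional on $L^p$, $1\le p<\infty$.

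**Mathematics Subject Classification (2020):** Primary 49K27; Secondary 28B05, 90C26.

**Key words:** Increasing functional, decomposable set, integral constraint, quasiconvexity, global optimization.

Over a non-atomic measure space, many non-convex functionals have only global local minima. Giner [7] proved this for integral functionals on decomposable sets, and Bonanno [3, Theorem 1] replaced the integral by any strictly increasing functional of an extended real-valued integrand.

For integral functionals, Giner [8] also treated integral constraints. Related multiplier and duality theorems, for convex functions of integrals and of conditional expectations, are in [4] and [10]. Morris [11] introduced a convexity condition for set functions under which constrained problems behave like convex programs. These works start from a structural assumption on the functional. In a general topological setting, the unconstrained local-global property has been related to arcwise forms of quasiconvexity in [2] and [9].

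In this note we give necessary and sufficient conditions, for strictly increasing functionals of integrands with values in any partially ordered space, under a continuity assumption which is void in the setting of [3]. Theorem 1 concerns unconstrained problems and contains Bonanno's theorem. Theorem 2, the main result, concerns integral constraints compatible with the order. It shows that if local minima are global under every single strictly feasible inequality, then the functional must be quasiconvex in a sense close to that of Morris. Its local minima are then global under any finite convex system of such constraints, with no constraint qualification. The key observation is that, on a measure algebra, the perturbation in Ekeland's principle is itself an integral, and so can be absorbed into the constraint.

Let $(T,\mathcal F,\mu)$ be a σ-finite non-atomic measure space with $\mu(T)>0$. Sets or functions which agree a.e. are identified. Fix a measurable $\rho>0$ with $\int_T\rho\,d\mu=1$. For $h\in L^1(T,\mathbb R^k)$ and $A,B\in\mathcal F$, put
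$$\nu_h(A)=\int_Ah\,d\mu,\qquad P(A)=\nu_\rho(A),\qquad d(A,B)=P(A\triangle B).$$
The metric space $(\mathcal F,d)$ is complete and each $\nu_h$ is continuous on it. The words "every $h$" refer to all $k\ge1$ and all $h\in L^1(T,\mathbb R^k)$.

For functions $a,b$ on $T$, let $[a,b]_A$ be the function equal to $b$ on $A$ and to $a$ elsewhere. A set of functions is *decomposable* if it is stable under these operations.

Let $Y$ be a measurable space with a partial order such that $\{(y,y'):y<y'\}$ belongs to the product σ-algebra. The order is *trivial* if $y<y'$ never holds. We fix a non-empty decomposable set $D$ of measurable functions from $T$ into $Y$, and a functional $J:D\to\overline{\mathbb R}$.

DEFINITION 1. $J$ is *strictly increasing* if $\alpha\le\beta$ a.e. implies $J(\alpha)\le J(\beta)$, with strict inequality when $\mu(\{\alpha<\beta\})>0$ and $J(\beta)\in\mathbb R$.

DEFINITION 2. A pair $(\alpha,\beta)\in D^2$ is *unordered* if $\{\alpha<\beta\}$ and $\{\beta<\alpha\}$ are null sets. $J$ is *regular* if, for every unordered pair, the function
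$$F_{\alpha,\beta}(A)=J([\alpha,\beta]_A)$$
is continuous from $(\mathcal F,d)$ into $\overline{\mathbb R}$.

If the order is total, only the pairs $(\alpha,\alpha)$ are unordered, so every $J$ is regular. If it is trivial, every $J$ is strictly increasing. For any order, a norm-continuous functional on $L^p(T,\mathbb R^m)$, $1\le p<\infty$, is regular.

A *problem* is a triple $(X,\tau,f)$ such that:

- $X$ is a decomposable set of measurable functions from $T$ into a separable Banach space $E$;
- $\tau$ is a topology on $X$ for which $[u,v]_{A_n}\to u$ whenever $u,v\in X$ and $\mu(A_n)\to0$;
- $f:T\times E\to Y$ satisfies $f_u:=f(\cdot,u(\cdot))\in D$ for all $u\in X$.

We write $J_f(u)=J(f_u)$. A *constraint* for this problem is a pair $(g,K)$. Here $K\subseteq\mathbb R^k$ is convex with $K-\mathbb R^k_+\subseteq K$, the map $g:T\times E\to\mathbb R^k$ satisfies $g_u:=g(\cdot,u(\cdot))\in L^1(T,\mathbb R^k)$ for all $u\in X$, and, for a.e. $t$ and all $x,x'\in E$,
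$$f(t,x)<f(t,x')\ \Longrightarrow\ g(t,x)\le g(t,x')\ \text{ componentwise}.\tag{1}$$
We put $G(u)=\int_Tg_u\,d\mu$ and call $Q=\{u\in X:G(u)\in K\}$ the *feasible set*. It carries the topology induced by $\tau$. The choice $g=0$, $K=(-\infty,0]$ gives $Q=X$.

For the trivial order, (1) is void, and every condition $G(u)\in K_0$ with $K_0$ convex is covered: use $(g,-g)$ and $K=\{(c,-c):c\in K_0\}-\mathbb R^{2k}_+$. In particular, equality constraints are then allowed.

DEFINITION 3. $J$ has property (LG) if, in every problem, each local minimum $u$ of $J_f$ on $X$ with $J_f(u)\in\mathbb R$ is global. It has property (CLG) if the same holds on $Q$, for every problem and every constraint. It has property (CLG$_1$) if this holds on $Q$ whenever $X=L^1(T)$ with its norm topology, $k=1$, $K=(-\infty,0]$, and $G(v)<0$ for some $v\in X$.

DEFINITION 4. A *chain* is an increasing family $(A_s)_{0\le s\le1}$ in $\mathcal F$ with $P(A_s)=s$. It is *improving* for $(\alpha,\beta)$ if $F_{\alpha,\beta}(A_s)<J(\alpha)$ for all $s\in(0,1]$.

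DEFINITION 5. $J$ is *quasiconvex under mixing* if, for every unordered pair $(\alpha,\beta)$, every real $c>\max\{J(\alpha),J(\beta)\}$, every $h$ and every $\varepsilon>0$, there is $A\in\mathcal F$ with
$$F_{\alpha,\beta}(A)<c,\qquad |\nu_h(A)-\tfrac12\nu_h(T)|<\varepsilon .$$

Besides elementary facts on relative interiors [12, Section 6], we use three classical results.

- *Lyapunov's theorem* [5, Chapter IX]: for $B\in\mathcal F$, the set $\{\nu_h(A):A\in\mathcal F,\ A\subseteq B\}$ is compact and convex.
- *Ekeland's principle* [6]: if $\Psi$ is real-valued, continuous and bounded below on a non-empty complete metric space, and $\varepsilon>0$, some point $a$ satisfies $\Psi(a)\le\inf\Psi+\varepsilon$ and $\Psi\ge\Psi(a)-\varepsilon d(a,\cdot)$.
- *The Bunt–Motzkin theorem* [14, Section 1.2]: if a closed subset of Euclidean space is not convex, some point has two distinct nearest points in it.

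The first four lemmas concern the space $(\mathcal F,d)$ alone.

LEMMA 1. *For every $h$ and $0<s<1$, the point $s\nu_h(T)$ lies in the relative interior of $Z=\nu_h(\mathcal F)$, and it equals $\nu_h(B)$ for some $B$ with $\mu(B)<\infty$.*

*Proof.* The convex set $Z$ is symmetric about $\frac12\nu_h(T)$, so this point belongs to $\operatorname{ri}Z$. Since $0,\nu_h(T)\in Z$, the first assertion follows. The set $Z_0=\{\nu_h(B):\mu(B)<\infty\}$ is convex by Lyapunov's theorem and dense in $Z$ by σ-finiteness. Hence $\operatorname{ri}Z=\operatorname{ri}Z_0\subseteq Z_0$. □

The next lemma shows that a failure of convexity, in any dimension, is detected by one scalar inequality.

LEMMA 2. *Let $\mathcal S\subseteq\mathcal F$ be closed, and suppose that $W=\overline{\nu_h(\mathcal S)}$ is not convex for some $h$. Then there are $A,B\in\mathcal S$, $q\in L^1(T)$ and $\delta>0$ such that*
$$\nu_q(A\triangle B)<0,\tag{2}$$
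$$\nu_q(A\triangle C)>0\quad\text{for all }C\in\mathcal S\text{ with }0<d(A,C)<\delta.\tag{3}$$

*Proof.* Let $z_0$ have two distinct nearest points $y,y'$ in $W$, and put $z=\frac12(z_0+y)$. Then $y$ is the only point of $W$ nearest to $z$. From $|y'-z_0|=|y-z_0|$ we get
$$(y-z)\cdot(y'-y)=-\tfrac14|y'-y|^2<0.$$
So we can fix $B\in\mathcal S$ with $(y-z)\cdot(\nu_h(B)-y)<0$.

Apply Ekeland's principle on $\mathcal S$ to $\Psi(C)=|\nu_h(C)-z|^2$ with $\varepsilon=1/n$, and call the resulting set $A_n$. Since $W$ is compact and the nearest point is unique, $y_n:=\nu_h(A_n)\to y$. Put
$$\sigma_n=1-2\cdot1_{A_n},\qquad q_n=2\sigma_n\,(y_n-z)\cdot h+\frac1n|h|+\frac2n\rho .$$
For $C\in\mathcal S$ let $\Delta=\nu_h(C)-y_n=\int_{A_n\triangle C}\sigma_nh\,d\mu$. Ekeland's inequality reads
$$2(y_n-z)\cdot\Delta+|\Delta|^2+\frac1n d(A_n,C)\ge0.$$
Choose $\delta_n>0$ such that $P(S)<\delta_n$ implies $\nu_{|h|}(S)\le1/n$. If $d(A_n,C)<\delta_n$, then $|\Delta|^2\le\frac1n\nu_{|h|}(A_n\triangle C)$, and therefore
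$$\nu_{q_n}(A_n\triangle C)\ge\frac1n d(A_n,C).$$
On the other hand,
$$\nu_{q_n}(A_n\triangle B)\to2(y-z)\cdot(\nu_h(B)-y)<0.$$
Take $(A,q,\delta)=(A_n,q_n,\delta_n)$ with $n$ large. □

To pass from approximate to exact equalities, we use the successive approximations familiar from the open mapping theorem.

LEMMA 3. *Let $\mathcal O\subseteq\mathcal F$ be such that $\overline{\nu_h(\mathcal O)}$ is convex for every $h$. Then $\operatorname{ri}\overline{\nu_h(\mathcal O)}\subseteq\nu_h(\overline{\mathcal O})$ for every $h$.*

*Proof.* Let $W=\overline{\nu_h(\mathcal O)}$ and $y\in\operatorname{ri}W$. Choose $\eta>0$ such that $W$ contains all points of its affine hull at distance at most $\eta$ from $y$. We construct $A_j\in\mathcal O$, $j\ge0$, with
$$|\nu_h(A_j)-y|\le2^{-j},\qquad d(A_j,A_{j+1})\le2^{-j}(1+1/\eta).$$
Their limit $A\in\overline{\mathcal O}$ then satisfies $\nu_h(A)=y$.

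The set $A_0$ exists because $y\in W$. Given $A_j$, put $e=y-\nu_h(A_j)$. If $e=0$, take $A_{j+1}=A_j$. Otherwise let
$$y'=y+\eta\frac e{|e|}\in W,\qquad\lambda=\frac{|e|}{|e|+\eta},$$
so that $(1-\lambda)\nu_h(A_j)+\lambda y'=y$. Choose $B\in\mathcal O$ with $|\nu_h(B)-y'|<2^{-j-2}$.

Now put $h'=(h,(1-2\cdot1_{A_j})\rho)$. The last coordinate of $\nu_{h'}(C)$ is $d(A_j,C)-P(A_j)$. By hypothesis there is $A_{j+1}\in\mathcal O$ such that $\nu_{h'}(A_{j+1})$ lies within $2^{-j-2}$ of $(1-\lambda)\nu_{h'}(A_j)+\lambda\nu_{h'}(B)$. Thus $|\nu_h(A_{j+1})-y|\le2^{-j-1}$ and
$$d(A_j,A_{j+1})\le\lambda+2^{-j-2}\le2^{-j}(1+1/\eta).\qquad\square$$

LEMMA 4. *Let $F:\mathcal F\to\overline{\mathbb R}$ be continuous, fix $h$, and put $\mathcal L=\{A:\nu_h(A)=P(A)\nu_h(T)\}$. Assume that, whenever $A\subseteq B$ belong to $\mathcal L$ and $F(B)<F(A)<+\infty$, there are sets $C\in\mathcal L$ arbitrarily close to $A$ with $A\subseteq C\subseteq B$ and $F(C)<F(A)$.*

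*(i) If $A\subseteq B$ belong to $\mathcal L$ and $c>\max\{F(A),F(B)\}$ is real, there is an increasing family $(A_s)_{P(A)\le s\le P(B)}$ in $\mathcal L$, going from $A$ to $B$, with $P(A_s)=s$ and $F(A_s)<c$.*

*(ii) If $F(T)<F(\emptyset)<+\infty$, there is a chain in $\mathcal L$ with $F(A_s)<F(\emptyset)$ for all $s>0$.*

*Proof.* (i) Let $m=\frac12(P(A)+P(B))$, and let $r>\max\{F(A),F(B)\}$ be real. The family
$$\{C\in\mathcal L:A\subseteq C\subseteq B,\ P(C)\le m,\ F(C)\le r\}$$
is non-empty and closed, so it has a maximal element $C$ for inclusion. Indeed, choose members $C_1\subseteq C_2\subseteq\cdots$ with $P(C_{n+1})$ within $1/n$ of the supremum of $P$ over the members containing $C_n$, and take their union.

Suppose $P(C)<m$. If $F(C)=r$, the hypothesis applied to $C\subseteq B$ contradicts maximality. If $F(C)<r$, Lyapunov's theorem for $(h,\rho)$ on $B\setminus C$ gives sets $C'\in\mathcal L$ arbitrarily close to $C$ with $C\subsetneq C'\subseteq B$. By continuity of $F$, this also contradicts maximality. Hence $P(C)=m$.

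Fix a real $c'$ with $\max\{F(A),F(B)\}<c'<c$. Since $r$ was arbitrary, between any two nested members of $\mathcal L\cap\{F<c'\}$ there is a third whose $P$-measure is the mean of theirs. Repeated bisection defines $A_s$ for a dense set of $s$. By completeness the family extends to all $s$, with $A_s\in\mathcal L$ and $F(A_s)\le c'$.

(ii) The hypothesis with $A=\emptyset$ gives $T=B_0\supseteq B_1\supseteq\cdots$ in $\mathcal L$ with $0<P(B_n)\to0$ and $F(B_n)<F(\emptyset)$. Join $B_{n+1}$ to $B_n$ by (i) with $c=F(\emptyset)$, and put $A_0=\emptyset$. □

We now return to $J$. When an unordered pair $(\alpha,\beta)$ is fixed, we write $F=F_{\alpha,\beta}$ and $\gamma_A=[\alpha,\beta]_A$. Every pair $(\gamma_A,\gamma_B)$ is again unordered, and
$$[\gamma_A,\gamma_B]_S=\gamma_C,\quad\text{where } C=(A\setminus S)\cup(B\cap S),\quad A\triangle C=S\cap(A\triangle B).\tag{4}$$

LEMMA 5. *Fix an unordered pair. Let $F(B)<F(A)<+\infty$ and $\delta>0$.*

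*(i) If $J$ has (LG) or (CLG$_1$), there is $C$ with $A\triangle C\subseteq A\triangle B$, $d(A,C)<\delta$ and $F(C)<F(A)$.*

*(ii) If $J$ has (CLG$_1$), and $q\in L^1(T)$ satisfies $\nu_q(A\triangle B)<0$, there is such a set $C$ with $\nu_q(A\triangle C)\le0$.*

*Proof.* For (ii), take $X=L^1(T)$, $K=(-\infty,0]$ and
$$(f(t,x),g(t,x))=\begin{cases}(\gamma_A(t),\,0)&\text{if }|x|<\rho(t),\\ (\gamma_B(t),\,q(t)1_{A\triangle B}(t))&\text{if }|x|\ge\rho(t).\end{cases}$$
Condition (1) holds because $(\gamma_A,\gamma_B)$ is unordered. For $u\in X$, let $C_u$ be the set given by (4) with $S=\{|u|\ge\rho\}$. Then
$$J_f(u)=F(C_u),\qquad G(u)=\nu_q(A\triangle C_u),\qquad d(A,C_u)\le\|u\|_1.$$
The point $0$ is feasible and has the finite value $F(A)$. It is not a global minimum, since $G(\rho)<0$ and $J_f(\rho)=F(B)$. So it is not a local minimum, and $C=C_u$ works for a suitable feasible $u$ with $\|u\|_1<\delta$.

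Under (CLG$_1$), part (i) follows by taking $q=-\rho$. Under (LG), use the same problem without the constraint. □

The first part of the next lemma is proved by Bonanno's argument from [3].

LEMMA 6. *Let $J$ be strictly increasing and regular. In a problem with feasible set $Q$, let $u$ be a local minimum of $J_f$ on $Q$ with $J_f(u)\in\mathbb R$.*

*(i) For every $v\in X$, the set $\{f_v<f_u\}$ is null.*

*(ii) If $u$ is not a global minimum on $Q$, there is $z\in Q$ such that $(f_u,f_z)$ is unordered, $J_f(z)<J_f(u)$, and $[u,z]_{A_{1/n}}\to u$ for every chain $(A_s)$.*

*Proof.* (i) Otherwise choose $S_n\subseteq\{f_v<f_u\}$ with $0<\mu(S_n)\to0$. The functions $[u,v]_{S_n}$ converge to $u$ and are feasible by (1). Their values are smaller than $J_f(u)$ by Definition 1, which is impossible.

(ii) Let $v\in Q$ satisfy $J_f(v)<J_f(u)$, and put $w=[v,u]_{\{f_u<f_v\}}$. Then $f_w\le f_v$ and $g_w\le g_v$, so $w\in Q$ and $J_f(w)<J_f(u)$. By (i), the pair $(f_u,f_w)$ is unordered.

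For $0<s<1$, Lemma 1 with $h=(g_w-g_u,\rho)$ gives $B_s$ with $\mu(B_s)<\infty$, $P(B_s)=s$ and
$$G([u,w]_{B_s})=(1-s)G(u)+sG(w)\in K.$$
By regularity, $z=[u,w]_{B_s}$ satisfies $J_f(z)<J_f(u)$ when $s$ is close to $1$. Fix such an $s$. The pair $(f_u,f_z)$ is unordered. For any chain we have $[u,z]_{A_{1/n}}=[u,z]_{A_{1/n}\cap B_s}$, and $\mu(A_{1/n}\cap B_s)\to0$ because these sets have finite measure and decrease to a null set. □

We can now characterize the unconstrained property.

THEOREM 1. *Let $J$ be strictly increasing and regular. Then $J$ has (LG) if and only if every unordered pair $(\alpha,\beta)$ with $J(\beta)<J(\alpha)<+\infty$ has an improving chain. Whether or not this holds, a local minimum $u$ of finite value satisfies $\mu(\{f_v<f_u\})=0$ for every $v\in X$.*

*Proof.* Assume (LG). By Lemma 5(i), for every unordered pair the function $F$ satisfies the hypothesis of Lemma 4 with $h=0$. Part (ii) of that lemma gives the required chains.

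Conversely, assume that these chains exist, and let $u$ be a local minimum of finite value which is not global. Take $z$ from Lemma 6(ii) with $Q=X$, and an improving chain for $(f_u,f_z)$. Then $[u,z]_{A_{1/n}}\to u$ and $J_f([u,z]_{A_{1/n}})<J_f(u)$, a contradiction. The last assertion is Lemma 6(i). □

Our main result is the following.

THEOREM 2. *For a strictly increasing and regular $J$, the following are equivalent.*

*(a) $J$ has (CLG).*

*(b) $J$ has (CLG$_1$).*

*(c) $J$ has (LG) and is quasiconvex under mixing.*

*(d) For every unordered pair with $J(\beta)<J(\alpha)<+\infty$ and every $s\in(0,1)$, there is a real $r<J(\alpha)$ such that, for every $h$, some $A\in\mathcal F$ satisfies $\nu_h(A)=s\nu_h(T)$ and $F_{\alpha,\beta}(A)\le r$.*

*(e) For every unordered pair with $J(\beta)<J(\alpha)<+\infty$ and every $h$, there is an improving chain with $\nu_h(A_s)=s\nu_h(T)$ for all $s$.*

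*Proof.* The implication (a)⇒(b) is immediate.

(b)⇒(c). Lemmas 5(i) and 4, with $h=0$, give improving chains. So (LG) holds by Theorem 1.

Fix an unordered pair and real numbers $c>c'>\max\{J(\alpha),J(\beta)\}$. The closed family $\mathcal S=\{F\le c'\}$ contains $\emptyset$ and $T$. It therefore suffices to show that $\overline{\nu_h(\mathcal S)}$ is convex for every $h$. Suppose not, and take $A,B,q,\delta$ from Lemma 2.

We first show that $F(A)=c'$. By Lyapunov's theorem there are $S_n\subseteq A\triangle B$ with
$$P(S_n)=\tfrac1nP(A\triangle B)>0,\qquad \nu_q(S_n)=\tfrac1n\nu_q(A\triangle B)<0.$$
By (3), $F(A\triangle S_n)>c'$ for large $n$. Continuity gives $F(A)\ge c'$, and $A\in\mathcal S$ gives equality.

Next, we may assume that $F(B)<c'$. Indeed, if $F(B)=c'$, then $F(\emptyset)<F(B)<+\infty$. Lemma 5(i) then provides sets arbitrarily close to $B$ at which $F<c'$, and (2) persists when $B$ is replaced by a sufficiently close one.

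Now Lemma 5(ii) gives $C$ with $F(C)<F(A)=c'$, $d(A,C)<\delta$ and $\nu_q(A\triangle C)\le0$. Since $C\in\mathcal S$ and $C\ne A$, this contradicts (3).

(c)⇒(d). Fix the pair and $s$, and an integer $n>1/s$. We construct a partition $A_1,\dots,A_n$ of $T$ with $F(A_j)<F(\emptyset)$ for all $j$. Put $R_0=T$. Suppose that $1\le j<n$ and $F(R_{j-1})<F(\emptyset)$. Lemma 5(i) gives $A_j\subseteq R_{j-1}$ with $F(A_j)<F(\emptyset)$. By continuity, $A_j$ can be taken so small that $R_j=R_{j-1}\setminus A_j$ still satisfies $F(R_j)<F(\emptyset)$. Finally put $A_n=R_{n-1}$.

Choose a real $r$ with
$$\max\{F(T),F(A_1),\dots,F(A_n)\}<r<F(\emptyset),$$
and let $\mathcal O=\{F<r\}$. Given $A,B\in\mathcal O$ and $h$, apply Definition 5 to $(\gamma_A,\gamma_B)$, the level $r$ and the function $(1_B-1_A)h$. By (4), we obtain $C\in\mathcal O$ with $\nu_h(C)$ arbitrarily close to $\frac12(\nu_h(A)+\nu_h(B))$. Hence $\overline{\nu_h(\mathcal O)}$ is convex for every $h$.

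Now fix $h$. After adding a coordinate, we may assume that its last coordinate is $\rho$. Put $Z=\nu_h(\mathcal F)$ and $W=\overline{\nu_h(\mathcal O)}\subseteq Z$. By convexity,
$$\frac1n\nu_h(T)=\frac1n\sum_{j=1}^n\nu_h(A_j)\in W.$$
Since $\mathcal O$ is a neighborhood of $T$, there is $\eta>0$ such that $W$ contains every point of $Z$ whose last coordinate exceeds $1-\eta$. Choose $s'$ with $\max\{s,1-\eta\}<s'<1$. By Lemma 1, $W$ contains a neighborhood of $s'\nu_h(T)$ in the affine hull of $Z$. As $1/n<s<s'$, it follows that $s\nu_h(T)\in\operatorname{ri}W$. Lemma 3 gives $A\in\overline{\mathcal O}$ with $\nu_h(A)=s\nu_h(T)$, and $F(A)\le r$ by continuity.

(d)⇒(e). We check the hypothesis of Lemma 4 for any unordered pair and any $h$. Let $A\subseteq B$ belong to $\mathcal L$, with $F(B)<F(A)<+\infty$, and let $0<s<1$. Apply (d) to $(\gamma_A,\gamma_B)$ and the function $1_{B\setminus A}(h,\rho)$. By (4), we obtain $C$ with $A\subseteq C\subseteq B$, $F(C)<F(A)$ and
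$$\nu_{(h,\rho)}(C)=(1-s)\nu_{(h,\rho)}(A)+s\nu_{(h,\rho)}(B).$$
Thus $C\in\mathcal L$ and $d(A,C)\le s$. Now Lemma 4(ii) gives (e).

(e)⇒(a). Let $u$ be a local minimum on $Q$, of finite value, which is not global. Take $z$ from Lemma 6(ii), and apply (e) to $(f_u,f_z)$ with $h=g_z-g_u$. The functions $u_n=[u,z]_{A_{1/n}}$ converge to $u$ and satisfy
$$J_f(u_n)<J_f(u),\qquad G(u_n)=\left(1-\tfrac1n\right)G(u)+\tfrac1nG(z)\in K.$$
This is a contradiction. □

In the two corollaries, (CLG) and Definition 5 refer to the trivial order. Thus the constraints are $G(u)\in K_0$, with $K_0\subseteq\mathbb R^k$ any convex set and with no relation required between $g$ and $f$.

COROLLARY 1. *Let $Y=\overline{\mathbb R}$. Suppose that $J$ is strictly increasing for the usual order and that $F_{\alpha,\beta}$ is continuous for all $\alpha,\beta\in D$. Then $J$ has (CLG) if and only if it is quasiconvex under mixing.*

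*Proof.* Property (LG) does not involve the order, and it holds by Theorem 1 for the usual order. Apply Theorem 2 with the trivial order. □

COROLLARY 2. *Let $\mu(T)=1$ and $1\le p<\infty$. Let $J:L^p(T,\mathbb R^m)\to\mathbb R$ be norm-continuous and of the form $J(\alpha)=\Phi(\text{law of }\alpha)$. Then $J$ has (CLG) if and only if, for all laws $\pi,\pi'$ with finite $p$-th moment and all $s\in(0,1)$,*
$$\Phi(\pi')<\Phi(\pi)\ \Longrightarrow\ \Phi((1-s)\pi+s\pi')<\Phi(\pi).\tag{5}$$

*Proof.* Since $\mu$ is non-atomic, every such law is realized on $T$. Let $\alpha,\beta$ have laws $\pi,\pi'$, and put $\pi_s=(1-s)\pi+s\pi'$. Let $\varphi_0(x)=|x|^p$, let $(\varphi_j)_{j\ge1}$ be dense in $C_0(\mathbb R^m)$, and put $h_j=\varphi_j\circ\beta-\varphi_j\circ\alpha$. Suppose that
$$\nu_{h_j}(A_n)=s\nu_{h_j}(T)\qquad(0\le j\le n).\tag{6}$$
Then the laws of $\gamma_{A_n}$ converge weakly to $\pi_s$ and have the same $p$-th moment as $\pi_s$. By Skorokhod's representation, they are the laws of functions on $T$ which converge a.e., and hence in $L^p$, to a function with law $\pi_s$. So $F(A_n)\to\Phi(\pi_s)$.

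Let $\Phi(\pi')<\Phi(\pi)$. If (d) holds, we can arrange (6) with $F(A_n)\le r<\Phi(\pi)$, and (5) follows. If (5) holds, choose $r$ with $\Phi(\pi_s)<r<\Phi(\pi)$. Given $h$, Lyapunov's theorem yields sets $A_n$ satisfying (6) and $\nu_h(A_n)=s\nu_h(T)$. Then $F(A_n)\le r$ for large $n$, which proves (d). □

REMARK 1. Take $Y=\overline{\mathbb R}$ with its usual order, and let $D$ consist of all measurable functions. Regularity and the chain condition are then void, and Theorem 1 becomes Theorem 1 of [3], including the inequality $f_u\le f_v$ a.e.

For the integral on $L^1(T)$ with the trivial order, (d) is a consequence of Lyapunov's theorem. Theorem 2 then gives a statement of the kind proved in [8], for integrable data.

REMARK 2. Property (CLG), for the trivial order, holds well beyond integral functionals. By Corollary 2 it holds, when $\mu(T)=1$, for
$$J(\alpha)=\iint V(\alpha(t),\alpha(t'))\,d\mu(t)\,d\mu(t'),$$
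where $V$ is a bounded, continuous, symmetric, positive semidefinite kernel. Indeed, $\Phi$ is then convex.

It also holds on $L^1([0,1]^2)$ for
$$J(\alpha)=\int_0^1\psi\Big(\int_0^1\alpha(t_1,t_2)\,dt_2\Big)dt_1,$$
where $\psi$ is any bounded continuous function. Here (d) follows, with $r=(1-s)J(\alpha)+sJ(\beta)$, from Lyapunov's theorem for sets of the form $A'\times[0,1]$.

REMARK 3. Bonanno's theorem can fail under one constraint that does not satisfy (1), even for a continuous convex $J$. On $L^1([0,1])$, consider the strictly increasing functional
$$J(\alpha)=\int_0^1\!\!\int_0^1\max\{\alpha(t),\alpha(t')\}\,dt\,dt'.$$
Let $X$ be the set of characteristic functions with the $L^1$ topology, and let $f(t,\xi)=\xi+1_{[0,1/2]}(t)$. With $x=\int_0^{1/2}u$ and $y=\int_{1/2}^1u$, we have
$$J_f(u)=\tfrac34+2x-x^2+y-y^2.$$
Impose $2x+y\ge\frac12$. Every feasible point with $y\le\frac15$ satisfies
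$$J_f(u)\ge\tfrac{19}{16}+\tfrac14y-\tfrac54y^2\ge\tfrac{19}{16}.$$
So $1_{[0,1/4]}$ is a local minimum, of value $\frac{19}{16}$, while the feasible point $1_{(1/2,1]}$ has value $1$. Thus, for the trivial order, (CLG) is strictly stronger than (LG).

REMARK 4. Let $\mu(T)<\infty$, and let $J$ be strictly increasing and regular. If $J$ has (LG), then every set $\{u\in X:J_f(u)<c\}$, $c\in\mathbb R$, is path connected. If $J$ has (CLG), the same holds with $Q$ in place of $X$. For integral functionals, connectedness of sublevel sets is due to Saint Raymond [13].

To prove this, note that $s\mapsto[u,v]_{A_s}$ is $\tau$-continuous along every chain, because
$$[u,v]_{A_{s'}}=\big[[u,v]_{A_s},[v,u]_{A_s}\big]_{A_s\triangle A_{s'}}.$$
Given $u,v$ in the set considered, put $u'=[u,v]_{\{f_v<f_u\}}$ and $v'=[v,u]_{\{f_u<f_v\}}$. By monotonicity and (1), any chain joins $u$ to $u'$, and $v$ to $v'$, inside that set. The pair $(f_{u'},f_{v'})$ is unordered, so Lemma 4(i) joins $u'$ to $v'$, with $h=0$ or $h=g_{v'}-g_{u'}$ respectively. The hypothesis of that lemma was verified in the proofs of the two theorems.

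REMARK 5. The number of constraints in Theorem 2 must be finite. Among the characteristic functions on $[0,1]$, only $0$ and $1$ are orthogonal to all non-constant Walsh functions. Under these countably many constraints, $1$ is a non-global local minimum of $\int_0^1u$ in the $L^1$ topology.

Regularity cannot be omitted either. Let $T=[0,1]$, let $Y=\{0,1\}$ have the trivial order, and let $D$ consist of all characteristic functions. Put $x(\alpha)=(\int_0^{1/2}\alpha,\int_{1/2}^1\alpha)$. Choose a dense set $\Sigma\subseteq[0,\frac12]^2$ in which no three points are collinear and no two share a coordinate. Define $J(\alpha)=x_1(\alpha)$ if $x(\alpha)\in\Sigma$, and $J(\alpha)=+\infty$ otherwise. Constraining $x$ to the line through two points of $\Sigma$ shows that (a) fails.

However, (b) holds. Let $u,v$ satisfy one inequality $G\le0$, with $J_f(v)<J_f(u)<+\infty$. Then $\{f_u\ne f_v\}$ meets both halves of $T$ in sets of positive measure. For $0<\delta<1$, the set
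$$W=\{x([f_u,f_v]_A):\mu(A)\le\delta,\ G([u,v]_A)\le0\}$$
is convex and contains $(1-\delta)x(f_u)+\delta x(f_v)$, by Lyapunov's theorem. Either $g_u=g_v$, in which case we take $A=\emptyset$, or there are arbitrarily small sets $A$ with $G([u,v]_A)<0$. In both cases $A$ can be slightly enlarged within each half of $T$ without losing feasibility, so $W$ has interior points. Hence $W$ contains a point of $\Sigma$ whose first coordinate is less than $J_f(u)$. Since $\delta$ is arbitrary, $u$ is not a local minimum.

REMARK 6. Lemma 2 is related in spirit to the subdifferential characterizations of quasiconvexity (see [1]), and Ekeland's principle was already used with a metric of the type of $d$ in [6]. In the present setting there are no segments or subgradients. Their role is played by Lyapunov's theorem and by the identity $d(A,C)=\nu_\rho(A\triangle C)$.
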